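# A Hilbert-Type Theorem for Weighted Sensor Network Localization in Dimensions One, Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie's sum of squares (SOS) relaxation gives a lower bound for the quartic least squares polynomial of a sensor network. We ask on which graphs this bound is exact for all nonnegative distances, consistent or not, and all positive weights. For networks without anchors in $\mathbb R^d$, $d\le3$, we prove that this happens if and only if every block of the graph is $d$-realizable or has at most four vertices. The excluded minors are $C_5$ and $K_{2,3}$ on the line, $K_4$ with one edge subdivided in the plane, and $K_5$ and $K_{2,2,2}$ in space. For chordal graphs the block criterion holds in every dimension. When arbitrary anchors are allowed, the relaxation is always exact precisely when each component of the sensor graph has one sensor, or at most two if $d=1$.

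**Key words:** Sensor network localization, sum of squares (SOS), ternary quartics, graph realizability, graph minors.

## 1 Introduction

Sensor network localization asks for points $x_1,\dots,x_n\in\mathbb R^d$ (*sensors*) that fit measured distances. The distances $d_{ij}\ge0$ between sensors are given on the edges of a simple graph $G=([n],\mathcal A)$. There may also be distances $e_{ik}\ge0$, $(i,k)\in\mathcal B$, to known points $a_k$ (*anchors*). Nie [12] proposed to minimize

$$f(X)=\sum_{(i,j)\in\mathcal A}\xi_{ij}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2+\sum_{(i,k)\in\mathcal B}\xi'_{ik}\big(\|x_i-a_k\|^2-e_{ik}^2\big)^2 \tag{1.1}$$

by computing the bound

$$f^*_{sos}=\max\{\gamma:\ f-\gamma\text{ is SOS}\}\ \le\ f^*=\min f. \tag{1.2}$$

He worked with unit weights, and suggested random positive weights as a safeguard. If the distances are consistent, both sides of (1.2) are zero. Measured distances are seldom consistent, which leads to our question. *Which graphs guarantee $f^*_{sos}=f^*$, whatever the distances and weights?*

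Call $G$ **$d$-exact** if it has this property in $\mathbb R^d$ when $\mathcal B=\emptyset$. Call it **$d$-exact with anchors** if it has the property for every choice of anchors and of $\mathcal B$.

The corresponding question for the semidefinite programming (SDP) relaxation [5] has a known answer. Its least squares version lets the sensors lie in any dimension. Without anchors, it is therefore always exact precisely on the $d$-realizable graphs, which Belk and Connelly [3, 4] determined for $d\le3$.

Less is known about (1.2). The case of one sensor has a hidden convexity [2]. Gouveia and Pong [9] compared SOS and SDP relaxations for localization, and Qi and Yuan [15] studied a Lagrangian dual for complete data. There are general results on exactness under small perturbations [8], and an algebraic criterion for tightness of a given sparse instance [13]. Our question is closer to Hilbert's classification [10] of the cases in which nonnegative forms are SOS. That classification has been extended to varieties [7], and the SOS property has been studied for several structured families [1, 17]. To our knowledge, no classification was known for (1.1).

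We prove that, for $d\le3$, a graph is $d$-exact if and only if each block is $d$-realizable or has at most four vertices. Let $K_4^+$ denote $K_4$ with one edge subdivided once. The excluded minors are as follows.

| $d$ | SDP always exact [3, 4] | SOS always exact (Theorem 4.5) |
|---|---|---|
| 1 | $K_3$ | $C_5,\ K_{2,3}$ |
| 2 | $K_4$ | $K_4^+$ |
| 3 | $K_5,\ K_{2,2,2}$ | $K_5,\ K_{2,2,2}$ |

The exceptional blocks come from Hilbert's theorem on ternary quartics. On the line it applies directly. In the plane, where $f$ has six essential variables, it applies to a dual problem. We also classify, in every dimension, the $d$-exact chordal graphs and the graphs that are $d$-exact with anchors. Our counterexamples follow Hilbert's method of using the zeros of a polynomial to constrain its possible squares; see [6, 16].

We write $\ell_{ij}(X)=\|x_i-x_j\|^2$. The space of symmetric $3\times3$ matrices is $\mathcal S^3$, with inner product $Y\bullet W=\operatorname{tr}(YW)$, Frobenius norm $\|\cdot\|_F$ and positive semidefinite cone $\mathcal S^3_+$. A *block* of a graph is a maximal connected subgraph without a cut vertex.

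Section 2 collects the tools. Section 3 proves the exact cases, and Section 4 finds the excluded minors. Section 5 treats anchors and the sparse relaxation of [12]. Section 6 states what remains open.

## 2 Sums of squares and graph minors

### 2.1. Known results

We use three published results.

* **Hilbert's theorem** [10]. Every nonnegative quartic form in three variables is SOS. Equivalently, so is every nonnegative polynomial of degree at most four in two variables.
* **The S-lemma** [14]. Let $p,\varphi$ be quadratic polynomials, with $p<0$ somewhere. If $p\le0$ implies $\varphi\le0$, then $\tau p-\varphi\ge0$ everywhere for some $\tau\ge0$.
* **Realizability** [3, 4]. A graph is *$d$-realizable* if the edge lengths of any configuration, in any dimension, also occur in $\mathbb R^d$. For $d\le3$ these graphs are characterized by the excluded minors in the middle column of the table. For every $d$, graphs of treewidth at most $d$ are $d$-realizable.

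### 2.2. Limits of SOS polynomials

Call a polynomial $p$ *exact* if it is bounded below and $p-\inf p$ is SOS. For a nonempty set $V$, let $\Sigma(V)$ be the cone of functions on $V$ that are sums of squares of polynomials of degree at most two.

This cone is closed. Indeed, let the entries of $m$ be a basis for the restrictions of such polynomials to $V$. Then $\Sigma(V)$ is the image of the positive semidefinite cone under $W\mapsto m^TWm$, and this map sends no nonzero $W\succeq0$ to zero.

**Lemma 2.1.** *Let $g,h$ be nonnegative polynomials of degree at most four.*

*(i) If $g+\epsilon h$ is exact for all $\epsilon>0$, then $g$ is exact.*

*(ii) Suppose $V=\{h=0\}$ is nonempty, and the sublevel sets of $g+h$ are bounded modulo translations that preserve $g$ and $h$. If $g+Mh$ is exact for all $M\ge1$, then $g-\min_Vg\in\Sigma(V)$.*

*Proof.* Part (i) follows from closedness, since $\inf(g+\epsilon h)\to\inf g$.

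For (ii), let $X_M$ minimize $g+Mh$, with value $\gamma_M\le\min_Vg$. After translations, a subsequence of $X_M$ converges as $M\to\infty$. Its limit lies in $V$ because $h(X_M)\le\gamma_M/M$. Hence $\gamma_M\to\min_Vg$. Since $g-\gamma_M\in\Sigma(V)$, closedness gives the claim. ∎

We use (ii) by declaring some edges *hard* and the others *soft*. The soft terms of (1.1) form $g$, and the hard terms form $h$. Thus $V$ is the set of configurations in which the hard edges have exactly the prescribed lengths. If $g-\min_Vg\notin\Sigma(V)$, the relaxation fails for some finite positive weights.

### 2.3. Minors and blocks

**Lemma 2.2.** *Every minor of a $d$-exact graph is $d$-exact. A graph whose blocks are all $d$-exact is $d$-exact.*

*Proof.* Edge deletion is Lemma 2.1(i), and isolated vertices do not occur in $f$. To contract $(i,j)$, first delete one edge from each pair that would become parallel. Then make $(i,j)$ hard with $d_{ij}=0$, and apply Lemma 2.1(ii) on the subspace $x_i=x_j$.

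Finally, $f$ is the sum of the polynomials of its blocks. Their minimizers can be translated to agree at the cut vertices, so their minima add up to $f^*$. ∎

## 3 Exact relaxations

Throughout Sections 3 and 4 there are no anchors. The first source of exactness is the usual convex duality argument.

**Lemma 3.1.** *If $X^*\in\mathbb R^{d\times n}$ minimizes $f$ among configurations in all dimensions, then $f$ is exact. In particular, $d$-realizable graphs are $d$-exact.*

*Proof.* Put $\omega(X)=\sum\xi_{ij}(\ell_{ij}(X^*)-d_{ij}^2)\,\ell_{ij}(X)$. Differentiating $f(\sqrt t\,X^*)$ at $t=1$ gives $\omega(X^*)=0$. The points $(x_i^*,\sqrt t\,x_i)\in\mathbb R^{2d}$ have squared distances $\ell_{ij}(X^*)+t\,\ell_{ij}(X)$. Differentiating at $t=0^+$ gives $\omega(X)\ge0$, so the quadratic form $\omega$ is SOS. The claim follows from

$$f(X)-f^*=\sum\xi_{ij}\big(\ell_{ij}(X)-\ell_{ij}(X^*)\big)^2+2\omega(X).\qquad∎$$

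The second source is special to four sensors.

**Theorem 3.2.** *The graph $K_4$ is $d$-exact for every $d$.*

*Proof.* For $d\ge3$ use Lemma 3.1. In the other cases, translation invariance lets us set $x_4=0$ and $X=[x_1,x_2,x_3]$.

*The line.* Write $f=r-2q+c$, where $r=\sum\xi_{ij}\ell_{ij}^2$ is positive for $X\ne0$, and $q=\sum\xi_{ij}d_{ij}^2\ell_{ij}\ge0$. We may assume $q\not\equiv0$. Minimizing along rays gives $f^*=c-\mu$, where $\mu=\max_{X\ne0}q^2/r$. Therefore

$$f-f^*=\Big(r-\frac{q^2}{\mu}\Big)+\frac{(q-\mu)^2}{\mu}.$$

The first term is a nonnegative ternary quartic form, so it is SOS.

*The plane.* The six functions $\ell_{ij}$ are linear coordinates of $Y=X^TX\in\mathcal S^3$. So $f=|Y-A|^2$ for some $A\in\mathcal S^3$ and some norm $|\cdot|$ given by an inner product. The matrices $X^TX$ fill the boundary of $\mathcal S^3_+$. If $A$ is not positive definite, its nearest point in $\mathcal S^3_+$ lies on this boundary, and Lemma 3.1 applies.

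Suppose $A\succ0$. Then $f^*>0$, and the ellipsoid $E=\{Y:|Y-A|^2\le f^*\}$ lies in $\mathcal S^3_+$. With $|\cdot|_*$ denoting the dual norm,

$$\min_{Y\in E}Y\bullet W=A\bullet W-\sqrt{f^*}\,|W|_*. \tag{3.1}$$

Thus $(A\bullet vv^T)^2-f^*|vv^T|_*^2$ is a nonnegative quartic form in $v\in\mathbb R^3$. By Hilbert's theorem it equals $\sum_k(C_k\bullet vv^T)^2$ for some $C_k\in\mathcal S^3$.

The quadratic forms on $\mathcal S^3$ that vanish at every $vv^T$ form a space of dimension $21-15=6$. It is spanned by the entries of the adjugate matrix. Hence there is $M\in\mathcal S^3$ with

$$(A\bullet W)^2-f^*|W|_*^2\ \ge\ M\bullet\operatorname{adj}W\qquad\text{for all }W\in\mathcal S^3. \tag{3.2}$$

We claim that $M\succ0$. Given a unit vector $u$, choose $W\ne0$ with $Wu=0$ and $A\bullet W=0$. Since $A\succ0$, the matrix $W$ is indefinite, so $\operatorname{adj}W$ is a negative multiple of $uu^T$. Now (3.2) gives $u^TMu>0$.

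A substitution $X\mapsto XT$, with $T$ invertible, preserves the form of the problem and replaces $M$ by $(\operatorname{adj}T)M(\operatorname{adj}T)^T$. So we may assume $M=2I$. The right side of (3.2) is then $(\operatorname{tr}W)^2-\|W\|_F^2$.

Let $\Lambda=\{W:\operatorname{tr}W\ge\|W\|_F\}$. On the connected set $\Lambda\setminus\{0\}$, (3.2) gives $|A\bullet W|\ge\sqrt{f^*}\,|W|_*>0$. Since $I\in\Lambda$ and $A\bullet I>0$, the quantity (3.1) is nonnegative on $\Lambda$. So $E$ lies in the dual of the circular cone $\Lambda$, which is $\{Y:\operatorname{tr}Y\ge\sqrt2\,\|Y\|_F\}$. In particular,

$$\varphi(Y):=\|Y\|_F^2-\tfrac12(\operatorname{tr}Y)^2\le0\quad\text{on }E.$$

By the S-lemma, $\tau(|Y-A|^2-f^*)-\varphi(Y)$ is nonnegative for some $\tau\ge0$. Being quadratic, it is SOS in $Y$. Here $\tau>0$, because $\varphi$ takes positive values. Finally, $X$ has two rows, so

$$\varphi(X^TX)=\big\|XX^T-\tfrac12\operatorname{tr}(XX^T)I_2\big\|_F^2$$

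is SOS. Hence $f-f^*$ is SOS. ∎

**Remark 3.3.** The proof shows that every ellipsoid in $\mathcal S^3_+$ lies in a circular subcone after a congruence. For related semidefinite descriptions involving $\mathcal S^3_+$, see Hildebrand [11].

## 4 The excluded minors

In each example we show that $g-\min_Vg\notin\Sigma(V)$. By Lemma 2.1, the graph is then not $d$-exact.

### 4.1. The line

**Example 4.1 ($C_5$, $d=1$).** This is the classical cube argument of Hilbert and Robinson [16]. Let the path $x_0,\dots,x_4$ consist of hard edges of length one. Close it with a soft edge of weight one and squared distance two.

On $V$ the differences $\sigma_i=x_i-x_{i-1}$ are signs, and $g=(S^2-2)^2$ with $S=\sigma_1+\dots+\sigma_4$. Thus $g-\min_Vg=S^2(S^2-4)$.

Fix $x_0=0$ and $\sigma_4=1$. This function then vanishes at exactly seven points of $\{\pm1\}^3$. Every polynomial $q$ of degree at most two satisfies $\sum_\sigma\sigma_1\sigma_2\sigma_3\,q(\sigma)=0$. If it vanishes at seven of the points, it vanishes at the eighth. So the function is not in $\Sigma(V)$.

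**Example 4.2 ($K_{2,3}$, $d=1$).** Place the two vertices of degree three at $0$ and $z$. Make the edges at $0$ hard, with lengths $6,1,1$. The other vertices are then at $6\sigma_1,\sigma_2,\sigma_3$, with $\sigma_i=\pm1$. Choose the soft edges so that

$$g=\tfrac12\big((z-6\sigma_1)^2-37\big)^2+\tfrac14\big((z-\sigma_2)^2-25\big)^2+\tfrac14\big((z-\sigma_3)^2-49\big)^2.$$

On $V$, the function $F=g-1369/2$ equals

$$z^4+37z^2+36-12\sigma_1z(z^2-1)-\sigma_2z(z^2-24)-\sigma_3z(z^2-48).$$

It is invariant under $(z,\sigma)\mapsto(-z,-\sigma)$. For $\sigma_1=1$, the four choices of $(\sigma_2,\sigma_3)$ give

$$\begin{aligned}
F_{--}&=(z^2-5z+6)^2,& F_{+-}&=(z-6)^2(z^2+1),\\
F_{++}&=(z^2-7z-6)^2,& F_{-+}&=z^2(z-6)^2+z^2+36z+36.
\end{aligned}$$

The last is clearly positive for $z\ge0$, and it is at least $37z^2+36z+36>0$ for $z<0$. So $\min_VF=0$.

Suppose $F\in\Sigma(V)$. Then $F=\|az^2+b_\sigma z+c_\sigma\|^2$, where $a$ is a fixed unit vector and the vector $b_\sigma$ is affine in $\sigma$.

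Each of $F_{--}$ and $F_{++}$ has two distinct real zeros, which forces $b_{--}=-5a$ and $b_{++}=-7a$. For $F_{+-}$ the vector polynomial must be $(z-6)(az+w)$, where $w$ is a unit vector orthogonal to $a$. Hence

$$b_{-+}=b_{--}+b_{++}-b_{+-}=-6a-w.$$

Comparing the coefficients of $z^2$, $z$ and $1$ in $F_{-+}$ now gives

$$a^Tc_{-+}=0,\qquad w^Tc_{-+}=-18,\qquad\|c_{-+}\|=6.$$

This contradicts the Cauchy–Schwarz inequality.

### 4.2. The plane

**Example 4.3 ($K_4^+$, $d=2$).** Take three hard edges, with

$$d_{12}=2,\qquad d_{35}=\frac{\sqrt2-1}2,\qquad d_{45}=\frac{\sqrt2+1}2.$$

The edges $13,14,23,24$ are soft, with weight $1/4$ and squared distance $5/2$. Identify $\mathbb R^2$ with $\mathbb C$, and translate so that

$$x_1=w,\quad x_2=-w,\quad x_3=y+z,\quad x_4=y-z,\quad x_5=y+u.$$

On $V$ we have $|w|=1$, and the triangle inequality gives $\frac14\le|z|^2\le\frac12$. Writing $\langle y,z\rangle=\operatorname{Re}(y\bar z)$, we get

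$$g=\big(|y|^2+|z|^2-\tfrac32\big)^2+4\langle y,z\rangle^2+4\langle w,y\rangle^2+4\langle w,z\rangle^2.$$

Since $\operatorname{Re}(y^2\bar z^2)=2\langle y,z\rangle^2-|y|^2|z|^2$, this becomes

$$F:=g-1=|w^2+y^2+z^2|^2+4\big(|y|^2-\tfrac14\big)\big(|z|^2-\tfrac14\big).$$

Clearly $F\ge0$ on $V$ when $|y|^2\ge\frac14$. Otherwise

$$|w^2+y^2+z^2|\ge1-|y|^2-|z|^2\ge\big(\tfrac14-|y|^2\big)+\big(|z|^2-\tfrac14\big),$$

and $F\ge0$ follows from $(\alpha+\beta)^2\ge4\alpha\beta$. Zeros of $F$ appear below, so $\min_VF=0$.

Suppose $F\in\Sigma(V)$. Averaging over simultaneous rotations of $(w,y,z,u)$ gives

$$F=\sum_k\big(p_k^2+|l_k|^2+|q_k|^2\big)\quad\text{on }V. \tag{4.1}$$

Here $p_k$ is a real constant plus a Hermitian form, $l_k$ is a complex linear form, and $q_k$ is a complex quadratic form. We test (4.1) with the path $3,5,4$ first folded and then straight.

*The folded path.* Let $V_1\subset V$ be given by $|z|=\frac12$ and $u=\sqrt2\,z$, and substitute for $u$. On $V_1$ we have $F=|w^2+y^2+z^2|^2$. All of $p_k,l_k,q_k$ vanish on its zero set $Z$. This set is invariant under separate sign changes of $w,y,z$. So the components of these polynomials with given parities in $w,y,z$ also vanish on $Z$.

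On $Z$ the ratio $z^2/w^2$ runs over the circle of radius $\frac14$, and $y^2=-w^2-z^2\ne0$. It follows that, after the substitution,

$$l_k=0,\qquad q_k=c_k(w^2+y^2+z^2)\quad\text{for some }c_k\in\mathbb C.$$

None of $z^2/w^2$, $y^2/w^2$, $y^2/z^2$ has constant argument on $Z$, so $p_k$ has no cross terms. Also $|y|$ is not constant on $Z$, so $p_k$ has no $|y|^2$ term. Hence $p_k$ is constant on $V_1$, and therefore zero there. Now (4.1) gives $\sum_k|c_k|^2=1$. Note that $c_k$ is also the coefficient of $w^2$ in the original form $q_k$.

*The straight path.* Take $w=1$, $y=0$, $|z|^2=\frac12$ and $u=z/\sqrt2$. These points lie in $V$, and on them $F=|1+z^2|^2-\frac14$. Each $q_k$ becomes a polynomial in $z$ of degree at most two, with constant term $c_k$. It vanishes at the zeros $z=\pm\mathrm i/\sqrt2$ of $F$, so it equals $c_k(1+2z^2)$. At $z=1/\sqrt2$, (4.1) gives

$$2=F\ge\sum_k|2c_k|^2=4,$$

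a contradiction.

### 4.3. Higher dimensions

**Example 4.4 ($K_{d+2}$ for $d\ge3$, and $K_{2,2,2}$ for $d=3$).** Label the vertices of $K_{d+2}$ by $0,\dots,d+1$, and put $x_0=0$. Let $d_{0i}=1$, and let $d_{ij}^2=2$ for $i,j\ge1$. The edges $12$ and $34$ are soft with weight $1/4$, and all others are hard.

On $V$ the vectors $x_1,\dots,x_{d+1}$ have unit length. They are pairwise orthogonal, except possibly for the two soft pairs, and

$$g=(x_1^Tx_2)^2+(x_3^Tx_4)^2.$$

Their Gram determinant $(1-(x_1^Tx_2)^2)(1-(x_3^Tx_4)^2)$ vanishes, so $\min_Vg=1$. The set $Z$ of minimizers consists of the points of $V$ with one soft pair parallel and the other orthogonal. When both pairs are parallel, $g=2$. It therefore suffices to show that a polynomial of degree at most two that vanishes on $Z$ vanishes on $V$.

As $Z$ is invariant under each sign change $x_i\mapsto-x_i$, we may treat the parity components separately. A component linear in one $x_i$ is zero, since $x_i$ can be any unit vector.

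A component $x_i^TCx_j$ with $i\ne j$ vanishes on all orthonormal pairs, so $C$ is a multiple of $I$. For a hard pair it then vanishes on $V$. For a soft pair, which can also be parallel on $Z$, we get $C=0$.

The remaining component equals $c+\sum_ix_i^TC_ix_i$ on $V$, with each $C_i$ symmetric and traceless. We use the following observation. Suppose $\sum_jy_j^TD_jy_j$ is constant over orthonormal bases $(y_j)$, with each $D_j$ symmetric and traceless. Swapping two basis vectors shows that the form $D_j-D_k$ takes equal values on orthogonal unit vectors, so $D_j=D_k$. Applying this to the two kinds of minimizers gives

$$C_1+C_2=C_3=C_4=\dots=C_{d+1},\qquad C_1=C_2=C_3+C_4.$$

Thus $C_1=4C_1$. Hence every $C_i$ is zero, and then $c=0$.

Now let $d=3$. Delete the edges $12$ and $34$, and add a vertex $5$ adjacent to $1,2,3,4$. The resulting graph is $K_{2,2,2}$. Make $15$ and $35$ hard, with squared length $\frac12$. This forces $x_5=(x_1+x_3)/2$; a collinear triple is used in the same way in [4]. Make $25$ and $45$ soft, with weight one and squared distance $\frac32$. Under the hard constraints,

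$$\ell_{25}-\tfrac32=-x_1^Tx_2,\qquad\ell_{45}-\tfrac32=-x_3^Tx_4.$$

After the linear substitution for $x_5$, we have the same $V$ and $g$ as before. So $K_{2,2,2}$ is not $3$-exact.

### 4.4. The classification

**Theorem 4.5.** *For $d\in\{1,2,3\}$, the following are equivalent.*

*(i) $G$ is $d$-exact.*

*(ii) Every block of $G$ is $d$-realizable or has at most four vertices.*

*(iii) $G$ has no minor in $\mathcal F_d$, where*

$$\mathcal F_1=\{C_5,K_{2,3}\},\qquad\mathcal F_2=\{K_4^+\},\qquad\mathcal F_3=\{K_5,K_{2,2,2}\}.$$

*For chordal $G$, (i) and (ii) are equivalent for every $d$. In particular, $K_n$ is $d$-exact if and only if $n\le\max\{d+1,4\}$.*

*Proof.* Lemmas 2.2 and 3.1 and Theorem 3.2 give (ii)⇒(i) in every dimension. Lemma 2.2 and Examples 4.1–4.4 give (i)⇒(iii).

Assume (iii), and let $H$ be a block with at least five vertices. We use a consequence of Menger's theorem. If a subgraph of $H$ has at least two vertices and misses some vertex, then it has an *ear*: a path of length at least two, with distinct ends in the subgraph and its interior outside it.

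Let $d=1$. A longest cycle of $H$ has length at most four, so it has an ear. The ends of the ear are not consecutive on the cycle, since otherwise there would be a longer cycle. The cycle and the ear therefore form a subdivision of $K_{2,3}$. So no such $H$ exists.

Let $d=2$, and suppose $H$ is not $2$-realizable. Then $H$ has a $K_4$ minor. As $K_4$ has maximum degree three, $H$ contains a subdivision of $K_4$. If this subdivision is $K_4$ itself, replace one of its edges by an ear. In either case $H$ has a $K_4^+$ minor, a contradiction.

For $d=3$, (iii) says that $G$ is $3$-realizable.

Finally, let $G$ be chordal and $d$-exact, with $d\ge4$. By Example 4.4 it contains no $K_{d+2}$. So it has treewidth at most $d$ and is $d$-realizable. ∎

**Remark 4.6.** The failures are stable. The minimum $f^*$ is a weighted squared distance from $(d_{ij}^2)$ to a fixed set, so it is continuous in the data and the positive weights. Since the SOS cone is closed, the inexact instances form an open set. Thus every graph that is not $d$-exact has data for which random weights, drawn from any everywhere positive density, give an inexact relaxation with positive probability.

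## 5 Anchors and the sparse relaxation

A single anchor can be treated as one more vertex, so it is covered by Section 4. With arbitrary anchors, one edge between sensors can already cause a failure.

**Example 5.1 (two sensors, $d\ge2$).** Put $N=t^2-15$ and $U=N+15c$, and define

$$F(c,t)=10(U-13ct)^2+39\,U\,(U+4ct-34c).$$

We consider $F$ on the cylinder $V=\{(c,s,t):c^2+s^2=1\}$.

*The minimum of $F$ on $V$ is zero.* We have

$$F(1,t)=t^2(49t^2-104t+364),\qquad F(-1,t)=(t-2)^2(49t^2+300t+1080),$$

and both are nonnegative. For $c\ne0$ we have $F=c^2\Phi(t,N/c)$, where

$$\Phi(t,\eta)=10(\eta+15-13t)^2+39(\eta+15)(\eta+4t-19)$$

is a convex quadratic. The convex set $\{\Phi<0\}$ contains $(0,0)$ and misses both parabolas $\eta=\pm N(t)$. Hence it lies in $\{|\eta|<|N(t)|\}$. Since $|N/c|\ge|N|$ for $0<|c|\le1$, we get $F\ge0$ on $V$. The polynomial $F$ vanishes at $(c,t)=(0,\pm\sqrt{15})$, $(1,0)$ and $(-1,2)$.

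*$F$ is not in $\Sigma(V)$.* Otherwise, averaging over $s\mapsto-s$ gives a polynomial identity

$$F=\sum_kq_k(c,t)^2+(1-c^2)\sum_kl_k(c,t)^2,$$

with each $l_k$ affine. The zeros $(0,\pm\sqrt{15})$ force each $l_k$ to be a multiple of $c$. So $F-\lambda c^2(1-c^2)\ge0$ on $\mathbb R^2$ for some $\lambda$. Its derivative in $c$ must vanish at the zeros $(1,0)$ and $(-1,2)$. This gives the incompatible equations

$$2\lambda=-\partial_cF(1,0)=39\cdot510,\qquad2\lambda=\partial_cF(-1,2)=39\cdot286.$$

*$F$ comes from a network.* Let $p=6/13$, $R=65/4$ and $o=(p,0,\dots,0)$. Identify $V$ with the set of sensor positions

$$x_1=o+R(c,s,0,\dots,0),\qquad x_2=(t,0,\dots,0).$$

Give the edge $12$ weight $8/5$ and squared distance $R^2+15+3p^2$. In its term of (1.1), the monomials involving both $c$ and $t$ add up to

$$1690c^2t^2-1560c^2t-104ct^3+144ct^2+1560ct,$$

exactly as in $F$. So $F$ equals this term plus $P(c)+Q(t)$. Here $\deg P\le2$, and $Q$ is a quartic with leading coefficient $49-8/5>0$.

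Attach $x_1$ to an anchor $o+\rho\nu$, with $\|\nu\|=1$, using the squared distance $R^2+\rho^2-2\rho\theta$. For any real $\theta$, this is positive when $\rho$ is large. The residual on $V$ is $-2\rho(\nu^T(x_1-o)-\theta)$. We can therefore produce any positive multiple of $(c-c_0)^2$, for any $c_0$, or of $s^2=1-c^2$. Two such terms give $P$ up to a constant.

After adding a constant, $Q$ is a positive multiple of $m^2+l^2=\frac12(m+l)^2+\frac12(m-l)^2$, with $m$ monic quadratic and $l$ affine. As $d\ge2$, every monic quadratic in $t$ has the form $\|x_2-a\|^2-e^2$. So two more anchors give $Q$ up to a constant.

Let $g$ be the sum of these five terms, so that $g-F$ is constant on $V$. Let

$$h=(\|x_1-o\|^2-R^2)^2+\sum_{j\ge3}(x_1)_j^2+\sum_{j\ge2}(x_2)_j^2,$$

whose zero set is $V$. To produce a term $M(x_i)_j^2$, attach $x_i$ to the two points at $\pm K$ on the $j$-th axis, with distance $K$ and weight $M/(8K^2)$. These two anchors contribute

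$$M(x_i)_j^2+\frac{M}{4K^2}\|x_i\|^4.$$

Suppose a single edge were $d$-exact with anchors. Letting $K\to\infty$ in Lemma 2.1(i), we find that $g+Mh$ is exact for every $M\ge1$. Lemma 2.1(ii) then gives $F\in\Sigma(V)$, a contradiction.

**Theorem 5.2.** *Let $d\ge1$. A graph is $d$-exact with anchors if and only if it has no edges, or $d=1$ and each component has at most two vertices.*

*Proof.* For sufficiency we treat each component separately. Two sensors on the line are covered by Hilbert's theorem. The case of one sensor is essentially known [2], and we include the argument.

If the sensor has no anchors, then $f=0$. Otherwise, move the weighted centroid of its anchors to the origin. Then $f$ equals $\xi\|x\|^4$ plus a quadratic polynomial, with $\xi>0$. For a minimizer $x^*$,

$$f-f^*=\xi\big(\|x\|^2-\|x^*\|^2\big)^2+(x-x^*)^TH(x-x^*)$$

with $H$ symmetric. If $x^*=0$, then $H\succeq0$ by the second order condition. Otherwise the last term is nonnegative on the sphere $\|x\|=\|x^*\|$. Chords from $x^*$ give a dense set of directions, so again $H\succeq0$.

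For necessity, the property passes to subgraphs by Lemma 2.1(i). Example 5.1 excludes an edge when $d\ge2$. For $d=1$, take a path $x_1,x_2,x_3$ with hard edges of length one. Attach $x_1$ to the anchor $0$ by a hard edge of length one. Attach $x_3$ to the anchor $-1$ by a soft edge of weight one and squared distance two. This gives the function on $\{\pm1\}^3$ from Example 4.1, so a path on three vertices is excluded. ∎

The sparse relaxation of [12] requires $f-\gamma=\sum_{(i,j)\in\mathcal A}s_{ij}(x_i,x_j)$, with each $s_{ij}$ SOS of degree at most four. We give each isolated sensor its own SOS summand.

**Corollary 5.3.** *Let $d\ge1$. With arbitrary anchors, the sparse relaxation is exact for all data and positive weights precisely on the graphs of Theorem 5.2. Without anchors, it has this property precisely on forests.*

*Proof.* The sparse bound is at most $f^*_{sos}$, and the certificates in Theorem 5.2 are sparse. This proves the first claim.

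Without anchors, we show that the sparse bound is always zero. Fix a large $T$. For an edge $(i,j)$, put $b=d_{ij}/2$ and $v=T-b^2>0$. Take a symmetric random variable $\zeta$ with second moment $v$ and fourth moment $3v^2+2b^4$, and an independent uniform sign $\sigma$. Place $x_i$ and $x_j$ at $\zeta+\sigma b$ and $\zeta-\sigma b$ on the first axis.

Each endpoint has moments $0,T,0,3T^2$, whichever edge is used. So these expectations define one linear functional on the sparse polynomials of degree at most four. It vanishes on $f$ and is nonnegative on each SOS summand. Hence $\gamma\le0$.

It remains to note that $f^*=0$ for all data if and only if $G$ is a forest. ∎

## 6 Conclusions

For networks without anchors in dimensions one, two and three, convexity and Hilbert's theorem on ternary quartics account for every graph on which the SOS relaxation is exact for all distances and positive weights. In the plane these are the graphs whose blocks are series-parallel or $K_4$. In space they are the same graphs as for the SDP relaxation.

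Two questions remain open. For $d\ge4$, we have proved that $d$-exactness equals $d$-realizability only for chordal graphs, and we do not know whether this holds for all graphs. Our counterexamples also use the freedom to choose weights, so the classification for unit weights may be different.
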